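\documentclass[floatfix,aps,prl,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\G}{{\mathcal{G}}}
\newcommand{\NN}{{\mathcal{N}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\I}{{\mathbb{I}}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Existence of the Ground-State Entropy of the Random Vertex-Cover
Problem\\ at Low and at High Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A single edge can change the number of minimum vertex covers of a graph by an
exponential factor, and the limiting free energy gives only an upper bound on
this number. For random graphs of mean connectivity $c$, with $c\le e$ or $c$
above an absolute constant $c_0$, we prove that the ground-state entropy
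density converges in probability and equals the zero-temperature limit of the
thermal entropy. For $c\le e$ the limit is an explicit multiple of the entropy
of random $2$-SAT, as given by the replica-symmetric cavity equations. As
$c\to\infty$ it is asymptotic to $(4\log 2/e^2)(\log c)^3/c^2$. The proof for
large $c$ uses no ansatz for replica-symmetry breaking. The range $e<c<c_0$
remains open.
\end{abstract}

\maketitle

%
% Introduction
%

An optimization problem with an integer-valued energy on $N$ variables often
has exponentially many optimal solutions. Its zero-temperature entropy can be
defined in two ways. One may count the exact ground states and let
$N\to\infty$, or one may let $N\to\infty$ at positive temperature $T$ and then
let $T\to0$. The second procedure does not distinguish ground states from
states of excitation energy $o(N)$. Whether the two agree is the question
behind the third law of thermodynamics, and it is delicate even on a lattice
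\cite{AL}. In a mean-field glass the low-lying states need not be close to any
ground state, and the set of ground states can be replaced entirely when one
constraint is added. It is then not clear that the first limit exists.

For vertex covers of random graphs, Weigt and Hartmann studied the
ground-state entropy by the replica method and by simulation \cite{WH}. Zhou
and Zhou \cite{ZZ} wrote cavity equations for it directly at $T=0$, both in
the replica-symmetric (RS) regime of mean connectivity $c\le e$ and with one
step of replica-symmetry breaking (1RSB). For $c>e$ their numerical results at
small $T$ and at $T=0$ were separated by a gap. The rigorous theory has mainly
concerned energies and free energies. Their limits exist for every $c$
\cite{BGT}. The ground-state energy is known for $c\le e$ \cite{KS},
asymptotically for large $c$ \cite{Frieze}, and on random regular graphs of
large degree \cite{DSS}, recently of every degree at least $20$ \cite{CH}. The
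M\'ezard-Parisi formula has been proved for a class of diluted models
\cite{MP}. Results with an error $o(N)$ in the energy do not count exact
minimizers. The closest counting theorem we know of is that of Achlioptas
{\it et al.} for random $2$-SAT in its satisfiable phase \cite{SAT}, where the
ground-state energy is zero.

In this paper we prove that the two entropies of the vertex-cover problem
coincide for all $c\le e$ and for all sufficiently large $c$. In the first
regime we find a random $2$-SAT formula inside the graph. In the second, where
1RSB is predicted, we first describe the states within a bounded energy of the
optimum. An interpolation inequality then transfers this information to all
states of small excitation energy density. We do not settle the intermediate
connectivities at which the gap of Ref.~\cite{ZZ} was observed.

Let $\G=\G_N$ be the graph on $V=\{1,\dots,N\}$ in which each edge is present
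independently with probability $p=c/N$. Vertex covers are the complements of
independent sets, and we work with the latter. Let $a(\G)$ be the largest size
of an independent set, and let $S^0_\G$ be the logarithm of the number of
minimum vertex covers. Bayati, Gamarnik and Tetali \cite{BGT} showed that, for
all $c>0$ and $\beta=1/T\ge0$, the limits
\begin{equation}
 \alpha=\lim_{N\to\infty}\frac{a(\G)}{N},\qquad
 \psi(\beta)=\lim_{N\to\infty}\frac1N\log\sum_{J\ {\rm independent}}
 e^{-\beta(a(\G)-|J|)}
\end{equation}
exist in probability and are deterministic. (They fix the number of edges.
This makes no difference, since one edge has a bounded effect on both
quantities.) The function $\psi$ is convex, nonincreasing and nonnegative, so
$\beta\psi'(\beta)\to0$ for either one-sided derivative. The thermal entropy
density $\psi-\beta\psi'$ therefore tends, as $T\to0$, to
$s(c)=\lim_{\beta\to\infty}\psi(\beta)$.

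We also need the result of Ref.~\cite{SAT}. Let $0<d<2$, and let $\Phi_d$ be a
$2$-SAT formula with $k$ variables and a Poisson$(dk/2)$ number of independent
uniform clauses. Write $Z$ for the number of solutions. Then $k^{-1}\log
Z(\Phi_d)$ converges in probability to
\begin{equation}
 \varphi(d)=\E\log(\Pi_++\Pi_-)-\frac d2\,\E\log(1-\mu_1\mu_2)\ .
 \label{eq:phi}
\end{equation}
Here $\mu_1,\mu_2$ are independent copies of a variable $\mu\in(0,1)$, and
$\Pi_\pm$ are independent products of Poisson$(d/2)$ many independent copies.
The law of $\mu$ is the limit of the iteration
$\mu\mapsto\Pi_+/(\Pi_++\Pi_-)$ started from $\mu=1/2$. We put
$\varphi(2)=\lim_{d\uparrow2}\varphi(d)$.

\stmt{Theorem} {\it There is a constant $c_0$ such that, for every fixed
$c\in(0,e]\cup[c_0,\infty)$,
\begin{equation}
 S^0_\G/N\longrightarrow s(c)\quad\mbox{in probability}.
 \label{eq:main}
\end{equation}
If $c\le e$ and $W\in(0,1]$ solves $We^W=c$, then
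\begin{equation}
 s(c)=\frac{W^2}{2c}\,\varphi(2W^2)\ .
 \label{eq:RS}
\end{equation}
As $c\to\infty$,}
\begin{equation}
 s(c)=\Bigl(\frac{4\log2}{e^2}+o(1)\Bigr)\frac{(\log c)^3}{c^2}\ .
 \label{eq:asym}
\end{equation}

Below, w.h.p.\ means with probability tending to one as $N\to\infty$. Let
$\NN_\eta$ be the family of independent sets of size at least $a(\G)-\eta N$.
The sum defining $\psi(\beta)$ is at least $e^{S^0_\G}$, and it is at most
$2|\NN_\eta|$ when $\beta\eta\ge\log2$. Thus w.h.p.\ $S^0_\G\le Ns(c)+o(N)$
and $\log|\NN_\eta|\ge Ns(c)-o(N)$. For Eq.~(\ref{eq:main}) it suffices to
prove
\begin{equation}
 \lim_{\eta\to0}\limsup_{N\to\infty}\frac1N\,
 \E\bigl[\log|\NN_\eta|-S^0_\G\bigr]=0\ .
 \label{eq:goal}
\end{equation}

%
% RS regime
%

We begin with $c\le e$ and use the message form of leaf removal \cite{KS}.
Directed edges are labelled in rounds, starting with no labels. The edge
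$u\to v$ becomes a {\it warning} once all edges $w\to u$ with $w\ne v$ are
silent. It becomes {\it silent} once one of these edges is a warning. By
induction no edge receives both labels. A vertex is {\it paired} if one
incoming edge is a warning and all the others are silent. The sender of that
warning is then paired as well, so the paired vertices form disjoint pairs
$\{v,v'\}$. (Such pairs were used to describe the solution space in
Ref.~\cite{Wei}.) Paired vertices exchange warnings only with their partners,
and a vertex that both sends and receives a warning is paired. The unpaired
vertices thus split into the set $P$ of those that send a warning, the set $O$
of those that receive one, and a remainder $Y$.

Let $k$ be the number of pairs. Choose one vertex from each pair, and require
the chosen set to be independent. This is a $2$-SAT formula $\Phi$, with one
clause for each edge $vw$ between different pairs. Its implication digraph has
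the arcs $v\Rightarrow w'$ and $w\Rightarrow v'$ for each such edge.

\stmt{Lemma 1} {\it The union of $P$, any solution of $\Phi$ and any maximum
independent set of $\G[Y]$ is a maximum independent set of $\G$. Given the
pairs and all edges with an unpaired end, $\Phi$ has the law of a formula
containing each clause independently with probability $p$, conditioned on its
implication digraph being acyclic.}

\prf The rules give the following fact.
\begin{itemize}
\item[($*$)] If $z\to w$ is a warning and $y\neq w$ is a neighbor of $z$, then
$y$ receives a strictly earlier warning from a vertex other than $z$.
\end{itemize}
So every neighbor of a paired vertex, or of a vertex of $P$, receives a
warning. In particular there are no edges between $P$ and the paired vertices,
the neighbors of $P$ lie in $O$, and $Y$ has no paired neighbor. For $w\in O$
let $z(w)\in P$ be the sender of an earliest warning to $w$. If $z(w)=z(y)$
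with $w\ne y$, then by ($*$) each of these two warnings precedes the other.
Hence $w\mapsto z(w)$ matches $O$ into $P$, and
$a(\G)\le|P|+k+a(\G[Y])$. The sets in the statement are independent and have
this size. For an arc $v\Rightarrow w'$, the warning sent by $w'$ precedes the
one sent by $v$, again by ($*$). The digraph is therefore acyclic, and in
particular $\Phi$ is satisfiable.

Now replace the clauses by any set with an acyclic digraph. The old labels,
with the new edges declared silent, are closed under both rules, so no new
warning appears. The warnings sent by $P$ were derived using only edges
between $P$ and $O$, so they are derived again. All edges from $O$ to paired
vertices then become silent. The warnings within pairs follow by induction
along the acyclic order, starting from the sinks. The pairs are thus
unchanged, which gives the conditional law.
\done

The labels after any fixed number of rounds are local, and $\G$ converges
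locally to the Poisson$(c)$ branching tree. On this tree the probability $l$
of an eventual warning is the least solution of $l=\exp(-ce^{-cl})$, and that
of eventual silence is $1-e^{-cl}$. For $c\le e$ the solution is unique
\cite{KS}. Hence $l=W/c$ and every edge is eventually labelled. The fraction
of edges of $\G$ unlabelled after $t$ rounds therefore vanishes as
$N\to\infty$ and then $t\to\infty$. It follows that, in probability,
\begin{equation}
 \frac{2k}{N}\to We^{-W}=\frac{W^2}{c},\qquad
 \frac{|\Phi|}{N}\to\frac c2\Bigl(\frac{W^2}{c}\Bigr)^2 ,
 \label{eq:counts}
\end{equation}
where $|\Phi|$ is the number of clauses.

Acyclicity is a decreasing event. By Harris' inequality and Strassen's theorem
we can couple $\Phi\subseteq\Phi'$, where $\Phi'$ is the unconditioned
formula. By Eq.~(\ref{eq:counts}) the two differ in $o(N)$ clauses. After
raising its clause probability by a factor $1+o(1)$, we may also assume that
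$\Phi'$ contains $\Phi_d$ for a given $d\le2W^2$ with $d<2$.

We will use a standard consequence of local convergence, for both $\G$ and
$\Phi'$. Given $t$ and $\varepsilon$, if $\eta$ is small then w.h.p.\ the
$t$-neighborhood of every set of $\eta N$ vertices has at most $\varepsilon N$
vertices. Indeed, for a suitable $L$ all but $\varepsilon N/2$ vertices have a
$2t$-ball of size at most $L$, and the neighborhood contains at most $L\eta N$
such vertices.

\stmt{Lemma 2} {\it Let $c\le e$ and $\varepsilon>0$. There is $\eta>0$ such
that w.h.p.\ the following holds for every satisfiable $\Psi\subseteq\Phi'$.
If all clauses of $\Psi$ violated by an assignment meet a set $X$ of at most
$\eta N$ variables, then changing at most $\varepsilon N$ variables turns it
into a solution.}

\prf Fix a solution of $\Psi$ and take its true literals on $X$. Let
$\mathcal K$ be the set of literals reachable from these by implications of
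$\Psi$. All of them are true in that solution. Setting them to true satisfies
every clause that meets their variables, and so repairs the assignment. A
literal of $\mathcal K$ is within distance $t$ of $X$, or it ends a directed
path of length $t$ in $\Phi'$. The fraction of literals of the second kind
converges to the probability that a Poisson$(W^2)$ branching process survives
$t$ generations. This tends to zero with $t$, because $W\le1$. Choose $t$
large and then $\eta$ small.
\done

Take $J\in\NN_\eta$. On each of $O\cup P$, $Y$ and the pairs, $J$ falls short
of the maximum size by at most $\eta N$. On the pairs it is close to a
solution of $\Phi$, by Lemma 2 with $X$ the set of pairs that $J$ misses. All
but $o(N)$ vertices of $Y$ are isolated, since the others have an unlabelled
incoming edge. So $J$ contains nearly all of $Y$.

On $O\cup P$, call an unmatched vertex of $P$ or a matching edge a
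{\it defect} if it misses $J$. There are $|P|-|J\cap(O\cup P)|\le\eta N$
defects. Suppose that $w\in J\cap O$ receives a warning from some $z\ne z(w)$
by round $t$. Then $z\notin J$. Either $z$ belongs to a defect, or $z=z(y)$
with $y\in J$ and $y\neq w$. In the latter case ($*$) gives an earlier warning
to $y$ from a vertex other than $z(y)$, and we repeat the step. Hence $w$ is
within distance $2t$ of a defect. A vertex of $O$ whose incoming edges are all
labelled by round $t$ has received two warnings by then, so this applies to
it. Choosing $t$ large and then $\eta$ small makes $|J\cap O|/N$, and with it
$|P\setminus J|/N$, as small as we wish.

Fix a maximum independent set of $\G[Y]$. We have shown that w.h.p.\ every
$J\in\NN_\eta$ is within Hamming distance $\varepsilon N$ of one of the
$Z(\Phi)$ ground states of Lemma 1, where $\varepsilon\to0$ as $\eta\to0$.
Therefore
\begin{equation}
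 \log Z(\Phi)\le S^0_\G\le\log|\NN_\eta|
 \le\log Z(\Phi)+N\varepsilon\log(e/\varepsilon)\ ,
\end{equation}
which proves Eq.~(\ref{eq:goal}). The formulas $\Phi$ and $\Phi_d$ are w.h.p.\
satisfiable and differ in $O((2W^2-d)N)+o(N)$ clauses. Applying Lemma 2 to
each of them shows that $|\log Z(\Phi)-\log Z(\Phi_d)|/N$ is small when
$2W^2-d$ is. Take $d=2W^2$ if $c<e$, and let $d\uparrow2$ if $c=e$. With
Eq.~(\ref{eq:counts}) this proves Eq.~(\ref{eq:RS}).

This is the RS prediction of Ref.~\cite{ZZ}. In the iteration of that paper a
vertex has Poisson$(W^2)$ many incoming cavity probabilities strictly between
$0$ and $1$. Eliminating the cavity entropies leaves the iteration for $\mu$
given above, and the vertex and edge contributions add up to
Eq.~(\ref{eq:RS}).

%
% Large connectivity
%

From now on $c$ is larger than a sufficiently large absolute constant. Put
$x=c\alpha$. Frieze's theorem \cite{Frieze} states that
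$x=2(\log c-\log\log c-\log2+1)+o_c(1)$, where $o_c(1)\to0$ as $c\to\infty$.
Hence
\begin{equation}
 x=2\log(1/\alpha)+O(1),\qquad
 xe^{-x}=(1+o_c(1))\,\frac{8(\log c)^3}{e^2c^2}\ .
 \label{eq:frieze}
\end{equation}
Call an independent set {\it large} if it has at least $(1-1/c)\alpha N$
vertices. Two large sets are {\it near} if they share at least $0.99\alpha N$
vertices, and {\it far} if they share at most $0.1\alpha N$. The next lemma is
a form of the known overlap gap \cite{OGP}.

\stmt{Lemma 3} {\it W.h.p.\ $a(\G)\le(1+1/c)\alpha N$, and any two large sets
are near or far.}

\prf Only the second claim needs proof. Trim an offending pair to size
$\rho N=\lceil(1-1/c)\alpha N\rceil$. Its overlap is then $\theta\rho N$ with
$0.05\le\theta\le0.995$. The expected number of such pairs has exponential
rate at most
\[
 (2-\theta)\rho\log(1/\rho)+O(\rho)-c\rho^2(1-\theta^2/2)
 =-\theta(1-\theta)\rho\log(1/\rho)+O(\rho)\ ,
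\]
by Eq.~(\ref{eq:frieze}). This is negative for large $c$.
\done

On this event nearness is an equivalence relation, and we call its classes
{\it valleys}. The {\it floor} of a valley consists of its sets of largest
size, and its {\it depth} is $a(\G)$ minus that size. Let $M_D$ be the number
of valleys of depth at most $D$. If there were too many of them, a few new
vertices could be inserted too easily.

\stmt{Lemma 4} {\it There is $K=K(c)$ such that
$\lim_{D\to\infty}\limsup_{N\to\infty}\PP(M_D>e^{KD})=0$.}

\prf Add $k=\lceil D/\alpha\rceil$ new vertices, with edge probability $p$,
and call the result $\G^+$. A uniformly chosen maximum independent set of
$\G^+$ is, given its size, a uniform subset of the vertices. It contains at
least $a(\G^+)-a(\G)$ new vertices. Chebyshev's inequality gives
\begin{equation}
 \limsup_{N\to\infty}\PP\bigl(a(\G^+)\ge a(\G)+3\alpha k\bigr)
 \le\frac1{\alpha k}\ .
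 \label{eq:exch}
\end{equation}

Suppose that $M_D\ge100\cdot3^{2ck}$, and take one floor set from each of
these valleys. For a subfamily with at least $100$ members, let $m_v$ be the
fraction of members containing $v$. The members are pairwise far, so
$\sum_vm_v^2\le0.12\alpha N$. Thus at most $0.27\alpha N$ vertices are
{\it heavy}, meaning $m_v>2/3$. For a smaller subfamily we declare no vertex
heavy.

Up to an error $o(1)$ in total variation, the new vertices are mutually
nonadjacent and each has Poisson$(c)$ many independent uniform neighbors.
Reveal these neighbors one by one. If the current neighbor is not heavy for
the current family, discard the members that contain it; at least a third of
the family remains. If it is heavy, mark the new vertex as failed. Given the
history of the earlier new vertices, each one avoids failure with probability
at least $e^{-0.27x}$, which exceeds $6\alpha$ by Eq.~(\ref{eq:frieze}). With
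probability tending to one as $k\to\infty$, there are at most $2ck$ neighbors
in all and at least $4\alpha k$ new vertices do not fail. Some member then
survives, and all these vertices can be added to it. This gives
$a(\G^+)\ge a(\G)-D+4\alpha k\ge a(\G)+3\alpha k$. Comparison with
Eq.~(\ref{eq:exch}) proves the lemma.
\done

We next look inside a valley. For an independent set $I$ and a nonempty set
$A$ disjoint from it, let $\partial_IA$ be the set of neighbors of $A$ in $I$,
and put $\bar A=A\cup\partial_IA$. Call $A$ {\it $D$-loose} if $\G[\bar A]$ is
connected and $|\partial_IA|\le|A|+D$. If moreover $A$ is independent and
$|\partial_IA|=|A|$, call $\bar A$ a {\it swap} of $I$. Exchanging its two
sides gives another independent set of the same size.

Let $I$ be on a floor and let $J$ be in the same valley. Every
$A\subseteq J\setminus I$ satisfies
\begin{equation}
 |A|\le|\partial_IA|\le0.02\alpha N\ .
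 \label{eq:hall}
\end{equation}
The second inequality holds because $\partial_IA\subseteq I\setminus J$. If
the first failed, $(I\setminus\partial_IA)\cup A$ would be a larger set near
$I$. Consequently each component of $\G[I\triangle J]$ is either a swap of $I$
or {\it deficient}, in that it has more vertices in $I$ than in $J$. The
deficiencies add up to $|I|-|J|$. Let $U$ be the set of {\it unfrozen}
vertices of the valley, namely those in some but not all sets of its floor.
Finally put
\[
 q=16e^2cxe^{-x}=o_c(1),\qquad
 \varepsilon_r=\frac{13}{c}\sum_{k>r/2}kq^k\ .
\]

\stmt{Lemma 5} {\it Fix integers $D,r,R\ge0$. W.h.p.\ every valley of depth at
most $D$ has a floor set $I$ such that:

(a) at most $\varepsilon_rN$ vertices lie in components of $\G[U]$ with more
than $r$ vertices;

(b) for at most $N^{3/2}$ pairs of vertices do the two $R$-balls intersect or
meet a common component of $\G[I\triangle J]$, for some $J$ in the valley with
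$|J|\ge|I|-D$.}

\prf Order all subsets of $V$ as follows: $I$ precedes $J$ if $|I|>|J|$, or if
$|I|=|J|$ and the least vertex of $I\triangle J$ is in $I$. The first set of a
valley is its {\it leader}. By Lemma 4 it suffices to treat the first $M$
leaders, for each fixed $M$. This list is taken to be empty when the event of
Lemma 3 fails.

That event is inherited by $\G\setminus A$ for every $A\subseteq V$, with the
same thresholds. Deleting $A$ only removes sets from valleys. So if one of the
first $M$ leaders of $\G$ avoids $A$, it is one of the first $M$ leaders of
$\G\setminus A$. The latter are independent of the edges that touch $A$.

Fix $A$ with $|A|=k$, a leader $I$ of $\G\setminus A$, and $B\subseteq I$ with
$|B|=b$. By Cayley's formula, the probability that $\partial_IA=B$ and
$\G[A\cup B]$ is connected is at most
\[
 (k+b)^{k+b-2}p^{k+b-1}(1-p)^{k(|I|-b)}
 \le(2e)^{k+b}\,k!\,b!\;p^{k+b-1}\bigl(2e^{-x+cb/N}\bigr)^k .
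\]
Let $\Lambda_{k,D}(I)$ be the number of $D$-loose sets of size $k$. Summing
over $A$, $B$ and $b\le k+D$, and using $c|I|/N\le2x$, we get
\begin{equation}
 \E\sum_{I}\Lambda_{k,D}(I)\le
 \frac{2MN}{c}\,(4ex)^D\bigl(qe^{c(k+D)/N}\bigr)^k ,
 \label{eq:loose}
\end{equation}
where $I$ runs over the first $M$ leaders of $\G$. For $k\le0.1\alpha N$ the
last bracket is at most $1/2$, by Eq.~(\ref{eq:frieze}). In particular w.h.p.\
there is no $D$-loose set with $0.08\alpha N\le k\le0.1\alpha N$.

A component in (b) is a single vertex or has the form $\bar A$, with $A$
$D$-loose and $|A|\le0.02\alpha N$. By Eq.~(\ref{eq:loose}) the expected
number of pairs of vertices lying in a common such $\bar A$ is $O(N)$. All
degrees are w.h.p.\ at most $\log N$, so (b) follows.

For (a) we must remove the factor $M$. Fix $k$ and $j$, and apply the same
argument to $j$ disjoint sets of size $k$, deleting their union. Given the
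remaining graph, the $j$ events are independent. The expected number of
ordered $j$-tuples of disjoint $0$-loose sets for a common leader is thus at
most $(1+o(1))M\lambda^j$, where $\lambda=2Nq^k/c$. Each such set meets at
most $(\log N)^{O(k)}$ others. If $\Lambda_{k,0}(I)\ge3\lambda$, there are
therefore at least $(2\lambda)^j$ tuples. This has probability at most
$M2^{-j}+o(1)$, and $j$ is arbitrary. So w.h.p.\ $\Lambda_{k,0}(I)\le6Nq^k/c$
for each fixed $k$. Equation (\ref{eq:loose}) and Markov's inequality control
the large values of $k$, and we obtain w.h.p.
\begin{equation}
 \sum_{r/2<k\le0.1\alpha N}2k\,\Lambda_{k,0}(I)\le\varepsilon_rN\ .
 \label{eq:tail}
\end{equation}

A component $Q$ of $\G[U]$ is a union of swaps $\bar A_1,\bar A_2,\ldots$,
each a component of $\G[I\triangle J]$ for some $J$ on the floor. List them so
that the partial unions are connected. If $|\partial_IA|\le|A|$, then
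submodularity and Eq.~(\ref{eq:hall}) give
\[
 |\partial_I(A\cup A_i)|\le|\partial_IA|+|\partial_IA_i|
 -|\partial_I(A\cap A_i)|\le|A\cup A_i|\ .
\]
Thus all the sets $A_1\cup\dots\cup A_i$ are $0$-loose. Their sizes increase
in steps of at most $0.02\alpha N$, so they cannot cross the excluded
interval. Hence $Q=\bar A$ for a $0$-loose $A$ with
$|Q|/2\le|A|\le0.1\alpha N$, and (a) follows from Eq.~(\ref{eq:tail}).
\done

Lemmas 4 and 5 concern bounded depth, whereas Eq.~(\ref{eq:goal}) concerns
depth $\eta N$. We connect the two scales through local observables. Fix
$r\ge2$. For any independent set $J$, let $F(J)$ be the union of its swaps
with at most $r$ vertices. For $v\in F(J)$ let $Q_v$ be the component of $v$
in $\G[F(J)]$, and let $\nu(Q_v)$ be the number of maximum independent sets of
that component. Define
\begin{equation}
\begin{aligned}
 f_1(v,J)&=\I(v\in F(J)), &
 f_3(v,J)&=\I(v\in F(J),\,|Q_v|>r),\\
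 f_2(v,J)&=\I(v\in J\setminus F(J)),\qquad &
 f_4(v,J)&=\I(v\in F(J),\,|Q_v|\le r)\,\frac{\log\nu(Q_v)}{|Q_v|}\ .
\end{aligned}
\end{equation}
These functions take values in $[0,1]$. With $R=2r$, they depend only on $J$
within distance $R$ of $v$ and on the edges at vertices of distance less than
$R$ from $v$.

They are also nearly constant on a floor of bounded depth. If $J$ lies on it,
a swap with at most $r$ vertices leads to the same floor, so
$F(J)\subseteq U$. A vertex of a component $Q$ of $\G[U]$ lies in
$J\triangle J'$ for some $J'$ on the floor, hence in a swap of $J$ contained
in $Q$. If $|Q|\le r$, then $Q$ is therefore a component of $\G[F(J)]$. So
$f_i(v,\cdot)$ is constant on the floor unless $v$ is one of the vertices
counted in Lemma 5(a). We call those vertices {\it exceptional}.

Let $f$ be one of the four observables, and let $0<u<1$. Take independent
uniform vertices $v_1,v_2,\ldots$ of $\G_N$, called {\it roots}. Let
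$\sigma=(\sigma_i)$ be a finite sequence of independent signs, possibly
deterministic, independent of the graph and the roots. The expected gain from
a weak field at the roots is
\begin{equation}
 \Gamma_N(\sigma)=\E\Bigl[\max_{J}\Bigl(|J|+u\sum_i\sigma_if(v_i,J)\Bigr)
 -a(\G_N)\Bigr] ,
\end{equation}
with the maximum over independent sets. We call the maximized expression the
{\it score}.

\stmt{Lemma 6} {\it If $\sigma$ has length $2\ell$ and $\sum_i\E\sigma_i=0$,
then}
\[
 \limsup_{N\to\infty}\Gamma_N(\sigma)\le
 u\ell\bigl(2\varepsilon_r+6\sqrt{Ku}\bigr)+o(\ell)
 \qquad(\ell\to\infty,\ u\mbox{ fixed}).
\]

\prf The gain is at most $2u\ell$, and a maximizer $J$ has size at least
$a(\G)-D$, where $D=\lceil2u\ell\rceil$. At a cost $o(\ell)$ we may assume
that $M_D\le e^{KD}$ and that the conclusions of Lemmas 3 and 5 hold. Let $I$
be the floor set given by Lemma 5 in the valley of $J$. By part (b), w.h.p.\
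each component of $\G[I\triangle J]$ meets the $R$-ball of at most one root.
Replacing $J$ by $I$ on a deficient component would then raise the score by at
least $1-u$. So $J$ is on the floor, and the gain is at most
\[
 u\max_I\sum_{i=1}^{2\ell}
 \bigl[\sigma_if(v_i,I)+\I(v_i\mbox{ is exceptional for }I)\bigr] .
\]
Given $\G$, the maximum is over at most $e^{KD}$ fixed sets. Each sum has mean
at most $2\ell\varepsilon_r$, and its terms are independent and lie in
$[-1,2]$. By Hoeffding's inequality the expected maximum is at most
$2\ell\varepsilon_r+3\sqrt{\ell KD}$, and $D\le4u\ell$ for large $\ell$.
\done

The number of roots in Lemma 6 stays bounded as $N\to\infty$. The next lemma
reduces a positive density of roots to that case. It uses the interpolation
method \cite{Interp,BGT}, together with the idea of Aizenman, Sims and Starr
\cite{ASS} of placing the system inside a much larger one.

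\stmt{Lemma 7} {\it There are $C,\delta_0>0$, depending only on $c$ and $r$,
with the following property. If $\sigma,\sigma'$ are independent sign
sequences of length $\ell\le\delta_0n$, with concatenation $\sigma\sigma'$,
then}
\[
 \Gamma_n(\sigma)+\Gamma_n(\sigma')\le
 \limsup_{N\to\infty}\Gamma_N(\sigma\sigma')+C\ell^2/n+o(n)\ .
\]

\prf We first make the score independent of the edges to be interpolated. Take
$\ell$ independent Poisson$(c)$ branching trees, cut at depth $R$, and add
isolated vertices to reach $m$ vertices in all. For $\ell\le\delta_0m$ with
$\delta_0$ small, the trees fail to fit with probability $O(1/m)$. We omit
them in that case, which affects expectations by $O(1)$. Tree vertices of
depth less than $R$ are {\it closed}, and all other vertices are {\it open}.
For each ordered pair of open vertices add Poisson$(c/2m)$ many edges. Loops
are allowed, and a loop excludes its vertex from independent sets. Call this
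graph $H_m$. Its score is evaluated on the trees alone, with $f$ set to zero
on subsets that are not independent in the tree. As the trees are disjoint,
one edge changes the maximal score by at most $2$.

The expected maximal scores of $H_m$ and of $\G_m$ with $\ell$ roots differ by
$O(1+\ell^2/m)$. To see this, give the tree vertices independent uniform
labels in $\{1,\dots,m\}$, and run through the closed vertices in
breadth-first order. Whenever the current label is unprocessed, mark it as
processed and join it to the unprocessed labels of its children. At the end
add Poisson edges among the unprocessed labels. Given the labels of the roots,
this exposes a graph with independent Poisson$(c/m)$ edge multiplicities.
Removing loops and repetitions and adding $O(1)$ random edges turns it into
$\G_m$. Apart from these last edges, a tree none of whose labels is repeated
anywhere is the neighborhood of its root. The remaining trees have expected
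total size $O(\ell^2/m)$. Build $H_m$ by placing these elsewhere, and by
reusing the Poisson edges between vertices that are both open and unprocessed.
In expectation the two graphs differ in $O(1+\ell^2/m)$ edges and root
neighborhoods, as required.

Now take three independent graphs of this kind. The first has $m_0=N$ vertices
and no trees. The others have $m_1=m_2=n$ vertices and carry $\sigma$ and
$\sigma'$. Condition on the trees and signs, let $V_0,V_1,V_2$ be the open
sets, and put $m=N+2n$. Change the edge intensities linearly from those of the
disjoint union to those of $H_m$ with all $2\ell$ trees. At any stage, let
$B_t$ be the intersection of all independent sets whose score is within $t$ of
the maximum. Adding an edge $yy'$ lowers the maximum by exactly
$\int_0^\infty\I(y,y'\in B_t)\,dt$. The derivative of the expected maximum is
therefore
\[
 \frac c2\,\E\int_0^\infty\Bigl[\sum_{i=0}^2\frac{|B_t\cap V_i|^2}{m_i}
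 -\frac1m\Bigl(\sum_{i=0}^2|B_t\cap V_i|\Bigr)^2\Bigr]dt\ ,
\]
which is nonnegative by the Cauchy-Schwarz inequality. With $a_m=\E\,a(\G_m)$
we conclude that
\[
 a_N+2a_n+\Gamma_n(\sigma)+\Gamma_n(\sigma')
 \le a_{N+2n}+\Gamma_{N+2n}(\sigma\sigma')+O(1+\ell^2/n)\ .
\]
Since $a_m/m\to\alpha$, we have $\liminf_N(a_{N+2n}-a_N)\le2n\alpha=2a_n+o(n)$.
The lemma follows.
\done

We can now prove Eq.~(\ref{eq:goal}) for the graph $\G_n$. Given $r$, choose
$u$, then $\delta\le\min(\delta_0,1/2)$, and then $\eta$, so small that each
of $6\sqrt{Ku}$, $C\delta/u$ and $2\eta/(u\delta)$ is at most
$\varepsilon_r/4$. Put $\ell=\lfloor\delta n\rfloor$. If the signs have total
mean zero, Lemmas 6 and 7 give, for large $n$,
\begin{equation}
 \Gamma_n(\sigma)+\Gamma_n(\sigma')+2\eta n\le3\varepsilon_ru\ell\ .
 \label{eq:key}
\end{equation}
We use this for two choices of signs.

First take $\sigma_i=1$ and $\sigma'_i=-1$ for all $i$, and write
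$\bar f(J)=n^{-1}\sum_vf(v,J)$. Insert into the two scores the members of
$\NN_\eta$ that maximize and minimize $\bar f$. These do not depend on the
roots, so Eq.~(\ref{eq:key}) gives
\begin{equation}
 \E\Bigl[\max_{\NN_\eta}\bar f-\min_{\NN_\eta}\bar f\Bigr]
 \le3\varepsilon_r\ .
 \label{eq:osc}
\end{equation}

Next take uniform random signs, with $f=f_1$ or $f_2$. Let $X$ be a largest
vertex set on which the functions $f(\cdot,J)$, $J\in\NN_\eta$, realize all
binary patterns. Choose $J\in\NN_\eta$ so that, for $v\in X$, $f(v,J)=1$
exactly when the signs at $v$ have positive sum. This choice ignores the signs
outside $X$, which therefore contribute zero on average. Every vertex of $X$
contributes a nonnegative amount, and one that is hit by exactly one root
contributes $u/2$ on average. Thus
$\Gamma_n(\sigma)+\eta n\ge u\ell\,\E|X|/(4n)$, and Eq.~(\ref{eq:key}) gives
$\E|X|\le6\varepsilon_rn$. By the Sauer-Shelah lemma \cite{Sauer} there are at
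most $(en/|X|)^{|X|}$ distinct functions $f(\cdot,J)$. Let $\Omega$ be the
number of distinct pairs $(F(J),J\setminus F(J))$ with $J\in\NN_\eta$.
Jensen's inequality yields
\begin{equation}
 \E\log\Omega\le12\varepsilon_rn\log\frac{e}{6\varepsilon_r}\ .
 \label{eq:patterns}
\end{equation}

It remains to count the sets $J$ that give one such pair. No edge joins $F(J)$
to $J\setminus F(J)$. We may therefore replace $J$, on each component of
$\G[F(J)]$, by any maximum independent set of that component. In particular
$J$ fails to be maximum on at most $\eta n$ components. The values $\bar f_3$
and $\bar f_4$ depend only on $F(J)$, so the number of choices is at most
\[
 e^{n\bar f_4}\,2^{n\bar f_3}\sum_{j\le\eta n}\binom nj2^{rj}\ .
\]
For the first leader $I^0$, which is a ground state, the same replacement
shows that $S^0_{\G_n}\ge n\bar f_4(I^0)$. Also
$\bar f_3(I^0)\le\varepsilon_r$ w.h.p.\ by Lemma 5. We combine these facts
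with Eqs.~(\ref{eq:osc}) and (\ref{eq:patterns}), decreasing $\eta$ if
necessary, and obtain for large $n$
\begin{equation}
 n\bar f_4(I^0)\le S^0_{\G_n}\le\log|\NN_\eta|,\qquad
 \E\bigl[\log|\NN_\eta|-n\bar f_4(I^0)\bigr]
 =O\bigl(n\varepsilon_r\log(1/\varepsilon_r)\bigr).
 \label{eq:sandwich}
\end{equation}
The implied constant is absolute. Since $\varepsilon_r\to0$ as $r\to\infty$,
Eqs.~(\ref{eq:goal}) and (\ref{eq:main}) follow.

We finally evaluate the entropy as $c\to\infty$. Let $U$ be the unfrozen set
of the valley of $I^0$ in $\G_N$. Every component of $\G[U]$ has at least two
vertices, and one with exactly two contributes $\log2$ to $N\bar f_4(I^0)$.
The larger components cover w.h.p.\ at most $\varepsilon_2N$ vertices, where
$\varepsilon_2=o_c(1)\,xe^{-x}$. By Eqs.~(\ref{eq:frieze}) and
(\ref{eq:sandwich}), Eq.~(\ref{eq:asym}) will follow from
\begin{equation}
 \E|U|/N=(1+o_c(1))\,xe^{-x}\quad\mbox{for all large }N .
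 \label{eq:U}
\end{equation}
For a vertex $v$, let $I'$ and $U'$ be the first leader of $\G\setminus v$ and
the unfrozen set of its valley. The law of $\G\setminus v$ is within $o(1)$ of
that of $\G_{N-1}$ in total variation. So w.h.p.\ $|I'|=\alpha N+o(N)$ and
$|U'|\le\varepsilon_0N$, where $\varepsilon_0=o_c(1)\,\alpha$.

For the upper bound, consider a component $\{w,v\}$ of $\G[U]$ with
$w\in I^0$. Then $I^0=I'$, and $w$ is the only neighbor of $v$ in $I'$. Also
$w<v$, since $I^0$ comes first in the order. Given $\G\setminus v$, such a
neighbor exists with probability $|I'\cap[1,v)|\,p(1-p)^{|I'|-1}$. W.h.p.\
$|I'\cap[1,v)|\le\alpha v+\varepsilon_0N+o(N)$. Indeed, choose one floor set
in each valley of depth zero, and then relabel the vertices uniformly at
random. The number of chosen sets is tight by Lemma 4, so each of them has
$\alpha v+o(N)$ labels below $v$. The new first leader differs from one of
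them only on its unfrozen set. Summing over $v$ gives at most
$(1+o_c(1))Nxe^{-x}/2$ two-vertex components in expectation.

For the lower bound, let $\mathcal B_v$ be the event that some independent set
$J$ of $\G\setminus v$ has three properties: $|J\cap I'|\le0.1\alpha N$, the
set $J\cup\{v\}$ precedes $I'$, and $v$ has no neighbor in $J\setminus I'$.
Given $\G\setminus v$, this event does not involve the edges from $v$ to $I'$.
When it occurs, $v$ has no neighbor in a chosen witness $J$ with conditional
probability at least $(1-p)^{0.1\alpha N}$, and in that case $v\in I^0$. Hence
\[
 \frac1N\sum_v\PP(\mathcal B_v)\le\alpha e^{0.1x}+o(1)=o_c(1)+o(1)\ .
\]
Now consider the event that $v$ has exactly one neighbor $w$ in $I'$, and
$w\notin U'$. Given a typical $\G\setminus v$, it is independent of
$\mathcal B_v$ and has probability $(1-o_c(1))xe^{-x}$. Suppose that it occurs
and $\mathcal B_v$ does not. If $v\notin I^0$, then $I^0=I'$ and $\{v,w\}$ is
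a swap, so $v\in U$. If $v\in I^0$, then $I^0\setminus v$ is near $I'$ by
Lemma 3. It omits $w\notin U'$, so it is smaller than $I'$. Thus $I'$ is on
the floor of $I^0$, and again $v\in U$. This proves Eq.~(\ref{eq:U}) and
completes the proof of the theorem.

%
% Conclusion
%

In summary, for $c\le e$ and for $c\ge c_0$ the minimum vertex covers of a
random graph have a limiting entropy density, and the limits $N\to\infty$ and
$T\to0$ commute. In the first regime every low-lying state is close to a
ground state. In the second, the low-lying states have few frozen patterns and
nearly equal local degeneracies, by Eqs.~(\ref{eq:patterns}) and
(\ref{eq:osc}). We have not computed $c_0$, and we have not identified $s(c)$
with the 1RSB expression of Ref.~\cite{ZZ}. For $e<c<c_0$ we obtain only the
upper bound $S^0_\G\le Ns(c)+o(N)$. In that range the valleys need not be
separated and the unfrozen vertices may percolate, so the entropy may no
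longer be a sum over finite components.

\begin{thebibliography}{99}

\bibitem{AL} M. Aizenman and E. H. Lieb, J. Stat. Phys. {\bf 24}, 279 (1981).

\bibitem{WH} M. Weigt and A. K. Hartmann, Phys. Rev. E {\bf 63}, 056127
(2001).

\bibitem{ZZ} J. Zhou and H. Zhou, {\it Ground-state entropy of the random
vertex-cover problem}, arXiv:0810.0584.

\bibitem{BGT} M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. {\bf 41},
4080 (2013).

\bibitem{KS} R. M. Karp and M. Sipser, in {\it Proc. 22nd IEEE Symposium on
Foundations of Computer Science} (1981), p.~364; see also M. Bauer and
O. Golinelli, Eur. Phys. J. B {\bf 24}, 339 (2001).

\bibitem{Frieze} A. M. Frieze, Discrete Math. {\bf 81}, 171 (1990).

\bibitem{DSS} J. Ding, A. Sly, and N. Sun, Acta Math. {\bf 217}, 263 (2016).

\bibitem{CH} E. Cs\'oka and V. Harangi, {\it The independence ratio of random
regular graphs and the limits of factors of iid}, arXiv:2612.51040.

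\bibitem{MP} OpenAI, {\it The M\'ezard-Parisi formula for diluted spin
glasses}, preprint (2026); D. Panchenko, {\it The M\'ezard-Parisi formula},
arXiv:2610.39545.

\bibitem{SAT} D. Achlioptas, A. Coja-Oghlan, M. Hahn-Klimroth, J. Lee,
N. M\"uller, M. Penschuck, and G. Zhou, Random Struct. Algorithms {\bf 58},
609 (2021); arXiv:2002.03690, Theorem 1.1.

\bibitem{Wei} W. Wei, R. Zhang, B. Guo, and Z. Zheng, Phys. Rev. E {\bf 86},
016112 (2012).

\bibitem{OGP} A. Coja-Oghlan and C. Efthymiou, Random Struct. Algorithms
{\bf 47}, 436 (2015); D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353
(2017).

\bibitem{Interp} F. Guerra and F. L. Toninelli, Commun. Math. Phys. {\bf 230},
71 (2002); S. Franz and M. Leone, J. Stat. Phys. {\bf 111}, 535 (2003).

\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B {\bf 68},
214403 (2003).

\bibitem{Sauer} N. Sauer, J. Combin. Theory A {\bf 13}, 145 (1972); S. Shelah,
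Pacific J. Math. {\bf 41}, 247 (1972).

\end{thebibliography}

\end{document}
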